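# Lie Algebraic Conditions and Sampled-Data Feedback Stabilization Without a Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider unknown control-affine systems with drift for which a positive definite proper function $V$ can be decreased from every nonzero state by arbitrarily small control actions. Controllers have memory, receive exact measurements, and choose their sampling instants with the help of a level detector on $V$. For each input set we construct one sample-and-hold controller that reads only the values of $V$. It globally asymptotically stabilizes all such systems, in all dimensions, when the system and $V$ are analytic, or when they are smooth and the decrease has finite order. The Lie algebraic conditions of Tsinias and Theodosis imply finite order. This hypothesis is sharp: for smooth systems in dimension ten, with inputs in a disc and $V=|x|^2$, a guaranteed rate of decrease admits a common controller if and only if it is bounded below by a power. If the state $x\in\mathbb R^n$ is measured and $V$ is known and locally Lipschitz, no rate is needed for systems of class $C^k$, $k>n$. For $n\ge4$ and $k<n$, this fails for a suitable $V$ and input set.

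## I. Introduction

Sampled-data feedback can stabilize many nonlinear systems that admit no continuous static stabilizer (see [5], [17]). For control-affine systems

$$\dot x=F(x,u):=f(x)+\sum_{a=1}^m u_ag_a(x),\quad x\in\mathbb R^n,\ u\in U,\quad f(0)=0,\tag{1.1}$$

with a single input, Tsinias [17] and Tsinias and Theodosis [18], [19] gave tests for this property. They extend the Artstein–Sontag condition [2], [14] by allowing the Lyapunov function to decrease only at higher order. Related conditions appear in [4] and [9].

We write $XV:=(DV)X$ and $\mathrm{ad}_XY:=[X,Y]=XY-YX$. Smooth means $C^\infty$. For noninteger $k$, $C^k$ is the local Hölder class.

The test of [18, Proposition 3] concerns $m=1$, $U=\mathbb R$, smooth $f,g$, and a smooth positive definite proper $V$. At each $x\neq0$ it requires $gV\ne0$, or $fV<0$, or the following. For some $N\ge1$, all derivatives $\Delta_1\cdots\Delta_jV$ of total order at most $N$ vanish at $x$, where each $\Delta_i$ is $f$ or an iterated bracket of $f,g$ of order at least two, and at $x$ one of these holds:

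$$\begin{array}{ll}
f^{N+1}V<0; & N\text{ odd and }(\mathrm{ad}_g^Nf)V\ne0;\\[2pt]
N\text{ even and }(\mathrm{ad}_g^Nf)V<0;\quad & f^{N+1}V=0\text{ and }(\mathrm{ad}_f^Ng)V\neq0.
\end{array}\tag{1.2}$$

The conclusion is semi-global stabilization, for any prescribed sampling times, by a feedback computed from $f$ and $g$.

Finding $V$ may take far less knowledge than finding that feedback. In [18, Corollary 2], one $V$ serves a family of systems containing two arbitrary nonvanishing functions. We therefore ask whether $V$ alone is enough to stabilize. The difficulty is the drift. A useful control must be found by experiment, an experiment cannot be undone, and a failure may cost much more than a success gains.

Proposition 1 shows that the measured values of $V$ are enough whenever the decrease has finite order. The controller knows neither the dynamics, nor the dimension, nor a formula for $V$, nor the order. Proposition 2 shows that no weaker rate of decrease suffices for smooth systems. Proposition 3 removes the rate when the state is measured and the system has more than $n$ derivatives. Proposition 4 shows that the exponent $n$ cannot be lowered when $n\ge4$.

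The closest earlier work is on extremum seeking. Scheinker and Krstić [12] obtain semi-global practical stabilization from the values of a Lyapunov function satisfying a first-order condition. Abdelgalil and Poveda [1] obtain global practical stabilization from a family of Lyapunov functions, and Suttner [16] treats classes of nonholonomic systems. To our knowledge, these results do not cover descent that needs brackets of unknown order involving an unknown drift. The question of sufficient prior information goes back to [8], [10] and [21]. Finite mistake bounds for compactly parametrized uncertainty are proved in [6].

We borrow several ideas. These are the search through countably many hypotheses [8], universal inputs [20], regularized Taylor models [3], and optimistic choice among consistent models, with its determinant estimate [7], [11]. The negative results use the familiar device of altering a system where the controller has not looked.

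Section II contains the statements and Section III the proofs.

## II. Definitions and Main Results

Throughout, $U\subset\mathbb R^m$ contains $0$ and spans $\mathbb R^m$. It may be finite, bounded or unbounded. Vector fields are at least locally Lipschitz, and $V:\mathbb R^n\to\mathbb R^+$ is continuous, positive definite and proper. Put $g_0:=f$, $u_0:=1$ and $\langle u\rangle:=\sum_{a=0}^m|u_a|$.

A *move* is a piecewise constant control $w:[0,T]\to U$ with finitely many pieces. Its *size* is $\|w\|:=\int_0^T\langle w(t)\rangle dt$, and $x\cdot w$ denotes the state it reaches from $x$.

**Assumption A (descent).** *For every $x\ne0$ there are moves of arbitrarily small size with $V(x\cdot w)<V(x)$.*

**Assumption B (descent of finite order).** *For every $x\neq0$ there are an integer $N=N(x)\ge1$ and moves of arbitrarily small size with*

$$V(x\cdot w)\le V(x)-\|w\|^N.\tag{2.1}$$

Assumption A is the decrease requirement of [18, Assumption 1], with size in place of duration. For bounded $U$ the two requirements coincide. No uniformity in $x$ is imposed.

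**Definition 1.** A *controller reading $y$*, where $y=V(x)$ or $y=x$, is a deterministic rule of the following kind. At each sampling instant $t_i$, starting with $t_1=0$, it uses the record $(t_j,y(t_j))_{j\le i}$ to select an input value in $U$, a time $\tau_i>0$ and a level $\lambda_i>V(x(t_i))$. The input is held until the first instant $t_{i+1}$ at which

$$t=t_i+\tau_i\quad\text{or}\quad V(x(t))=\lambda_i.\tag{2.2}$$

In the second case we say that the *alarm* sounds.

Some detector of this kind is necessary. All systems $\dot x=cx^3+u$, $u\in\mathbb R$, satisfy Assumption B with $V=x^2$. Given any first input and hold time, the solution from $x=1$ escapes during that hold if $c$ is large.

**Definition 2.** A controller *stabilizes* the pair $(F,V)$ if, for every initial state, $t_i\to\infty$ and

$$V(x(t))\le2V(x(0))\ \ \forall t\ge0,\qquad \lim_{t\to\infty}x(t)=0.\tag{2.3}$$

Thus the origin is Lyapunov stable and globally attractive. Our central result is the following.

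**Proposition 1.** *For every $U$ there is a controller reading $V(x)$, depending only on $U$, that stabilizes every pair $(F,V)$, in every dimension, such that either*

*(a) the $g_a$ and $V$ are smooth and Assumption B holds, or*

*(b) the $g_a$ and $V$ are real analytic and Assumption A holds.*

Let $\gamma:(0,\infty)\to(0,\infty)$ be nondecreasing. We say that $V$ *descends at rate $\gamma$* if every $x\ne0$ admits moves of arbitrarily small size with $V(x\cdot w)\le V(x)-\gamma(\|w\|)$.

**Proposition 2.** *Let $n=10$, $V=|x|^2$, and let $U$ be the closed unit disc of $\mathbb R^2$. The following are equivalent:*

*(i) one controller reading $V(x)$ stabilizes all smooth systems (1.1) for which $V$ descends at rate $\gamma$;*

*(ii) there is $N$ such that $\gamma(s)\ge s^N$ for all small $s$.*

When the state is measured, smoothness takes the place of the rate.

**Proposition 3.** *For every $U$, $n$ and locally Lipschitz $V$, there is a controller reading $x$ that stabilizes every system (1.1) which satisfies Assumption A and is of class $C^k$ for some real $k>n$. The controller is given neither $k$ nor any bound on the vector fields.*

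**Proposition 4.** *Let $n\ge4$ and $1\le k<n$. There are a compact convex $U$ and a smooth $V$ for which no controller reading $x$ stabilizes all $C^k$ systems (1.1) satisfying Assumption A.*

**Remark 1.** In Propositions 2 and 4 it is attractivity that fails, so allowing more overshoot in (2.3) does not help. We leave open the case $k=n$, and the optimal exponent for $n\le3$. The positive results use exact measurements and unbounded memory. They give no convergence rate and no uniform lower bound on hold times. In contrast with [18], the sampling instants are not prescribed.

**Corollary 1.** *One controller reading $V(x)$ stabilizes all pairs $(F,V)$ that pass the test of [18] stated in Section I.*

Finally, consider the family studied in [18, Corollary 2]:

$$\begin{gathered}\dot x_1=a(x)x_3^L,\quad \dot x_2=b(x)x_3,\quad\dot x_3=u\in\mathbb R,\\ V=\tfrac12x_1^2+\tfrac1{L+1}x_2^{L+1}+\tfrac12x_3^2.\end{gathered}\tag{2.4}$$

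**Corollary 2.** *One controller reading $V(x)$ stabilizes (2.4) for all odd $L\ge3$ and all smooth nowhere vanishing $a,b$.*

## III. Proofs

We first reduce stabilization to a finite task.

**Lemma 1.** *Suppose that for all $0<b<\lambda$ there is a controller $R(b,\lambda)$ with the following property. For every pair in a given class and every initial state with $V<\lambda$, it keeps $V\le\lambda$ and reaches a sample with $V\le b$ in finitely many steps. Then one controller, reading the same output, stabilizes the class.*

*Proof.* If $V(x(0))=0$, hold $u=0$ on unit intervals. Otherwise put $\beta_\ell:=2^{2-\ell}V(x(0))$. Phase $\ell=1,2,\dots$ starts with $V<\beta_\ell$. For $s=1,2,\dots$, run $R(2^{-s}\beta_{\ell+1},\beta_\ell)$ and then hold $u=0$ for unit time with alarm level $\beta_{\ell+1}$. Pass to the next phase as soon as such a hold ends without alarm.

Since $f(0)=0$, continuous dependence shows that this happens for some $s$. Each phase has finitely many samples, lasts at least one time unit, and keeps $V\le\beta_\ell$. ∎

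In constructing $R(b,\lambda)$ we denote the initial value of $V$ by $V_0$ and set

$$K:=\{V\le\lambda\},\qquad\eta:=\min\{1,\lambda-V_0\},\qquad\eta_i:=2^{-i-3}\eta,$$

so that $\sum_{i\ge1}\eta_i=\eta/8$. The routines work in rounds and stop at the first sample with $V\le b$. An alarm ends the current round.

### Proof of Proposition 1

*Step 1: guesses.* For a word $\alpha=(a_1,\dots,a_l)$ in the letters $0,\dots,m$, put $|\alpha|:=l$ and

$$c_\alpha:=g_{a_1}\cdots g_{a_l}V,\qquad I_\alpha(w):=\int_{0<s_1<\dots<s_l<T}w_{a_1}(s_1)\cdots w_{a_l}(s_l)\,ds,$$

with $c_\emptyset=V$ and $I_\emptyset=1$. Then $\sum_{|\alpha|=l}|I_\alpha(w)|\le\|w\|^l/l!$.

A *guess* is a pair $(M,P)$ with $M\in\{1,2,\dots\}$ and $P\in\{2,3,\dots,\infty\}$. It is *true* if $|c_\alpha|\le M^{|\alpha|}|\alpha|!$ on $K$ for all words with $1\le|\alpha|\le P$. Enumerate the guesses as $(M_q,P_q)$, $q\ge1$.

For smooth data, each finite $P$ belongs to a true guess. For analytic data so does $P=\infty$. Indeed, extend the data to a complex $r$-neighborhood of $K$ and apply Cauchy's estimate $l$ times with radius $r/l$. This gives $|c_\alpha|\le (Cl)^l\le(Ce)^ll!$.

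Suppose that $(M,P)$ is true, $0\le\nu<P$, and the trajectory stays in $K$. Iterating the fundamental theorem of calculus gives the Chen–Fliess estimate (cf. [15])

$$\Big|V(x\cdot w)-\sum_{|\alpha|\le\nu}c_\alpha(x)I_\alpha(w)\Big|\le(M\|w\|)^{\nu+1}.\tag{3.1}$$

*Step 2: probes.* We estimate all $c_\alpha$ with $|\alpha|\le\nu$ along a single trajectory. Let $\mathcal A$ be the free associative algebra on $e_0,\dots,e_m$, truncated above degree $\nu$, and put $S(w):=\sum_{|\alpha|\le\nu} I_\alpha(w)e_\alpha$. Concatenation of moves corresponds to multiplication of the $S(w)$. Holding $u$ for time $t$ gives $\exp(t\bar u)$, where $\bar u:=\sum_{a=0}^m u_ae_a$.

The span of the $S(w)$ contains every coefficient of the polynomial $\exp(t_1\bar u^1)\cdots\exp(t_l\bar u^l)$, and hence every product $\bar u^1\cdots\bar u^l$. The $\bar u$ span the elements of degree one, so the $S(w)$ span $\mathcal A$. Each $S(w)$ is invertible. Consequently any move can be prolonged so that its image under $S$ lies outside a given proper subspace.

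By successive prolongation we obtain a move $W^\nu$ and times $0=s_1<\dots<s_D$ such that the elements $S(W^\nu|_{[0,s_j]})$ form a basis of $\mathcal A$.

Apply $t\mapsto W^\nu(t/\tau)$, $\tau\le1$, from a state $x$, and read $V$ at the times $\tau s_j$. This rescaling multiplies $I_\alpha$ by $\tau^{|\alpha|}$. Dropping the remainder in (3.1) gives an invertible linear system for estimates $\hat c^{\,\nu}_\alpha$. Under the hypotheses of (3.1),

$$|\hat c_\alpha^{\,\nu}-c_\alpha(x)|\le C_\nu M^{\nu+1}\tau,\qquad|\alpha|\le\nu,\tag{3.2}$$

where $C_\nu$ depends only on the probe.

*Step 3: round $i$.* Apply the probes of orders $1,\dots,i$ in succession, with the alarm set $\eta_i$ above the value of $V$ at the start of the round. If there is no alarm, call the resulting state $x_i$.

Choose the rescaling so that the probes have total size at most $\eta_i/i$ and

$$|\hat c^{\,\nu}_\alpha-c_\alpha(x_i)|\le1/i,\qquad 1\le|\alpha|\le\nu\le i,\tag{3.3}$$

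whenever some guess $q\le i$ with $\nu<P_q$ is true. This choice needs no knowledge of the system. It follows from (3.2) and the fact that $c_\alpha$ varies by at most $M_q^{\nu+1}(\nu+1)!$ times the total size.

Let $w^1,w^2,\dots$ list all moves with rational switching and final times and with values in a fixed countable dense subset of $U$. A triple $(q,\nu,w)$ is *eligible* if guess $q$ has not been discarded and

$$q\le i,\quad 1\le\nu\le i,\quad\nu<P_q,\quad w\in\{w^1,\dots,w^i\},\quad M_q\|w\|<\eta_q.$$

Its *promise* is

$$\min\Big\{\eta_q,\ -\sum_{1\le|\alpha|\le\nu}\hat c^{\,\nu}_\alpha I_\alpha(w)-(M_q\|w\|)^{\nu+1}-\frac1i\Big\}.\tag{3.4}$$

If no promise is positive, the round ends. Otherwise take a triple with the largest promise $\Gamma_i$ and apply $w$ with alarm level $V(x_i)+\eta_q$. The round is *successful* if the move is completed and lowers $V$ by at least $\Gamma_i$. If the move fails to do so, discard $q$.

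*Step 4: termination.* Probing raises $V$ by at most $\eta_i$ in round $i$. A failed move raises it by at most $\eta_q$, and this happens at most once for each $q$. Hence $V\le V_0+\eta/4$ after each probing stage and each move, all alarm levels are below $\lambda$, and the trajectory stays in $K$. Since $V\geq0$, the sum of $\Gamma_i$ over successful rounds is finite.

By (3.1) with $\nu=0$, probing sounds the alarm in only finitely many rounds, and a move selected under a true guess never sounds it. By (3.1), (3.3) and $e^{\|w\|}-1\le1$, such a move keeps its promise. True guesses are therefore never discarded.

Suppose that the routine never stops. A subsequence of $(x_i)$ converges to some $\bar x$ with $b\le V(\bar x)\le V_0+\eta/4$. There are a true guess $q$, an order $1\le\nu<P_q$ and a move $w$ such that

$$M_q\|w\|<\eta_q,\qquad V(\bar x)-V(\bar x\cdot w)>2(M_q\|w\|)^{\nu+1}.\tag{3.5}$$

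In case (a), take $\nu=N(\bar x)$, a true guess with $P_q=\nu+1$, and a sufficiently small move satisfying (2.1). In case (b), take a true guess with $P_q=\infty$, any sufficiently small descending move, and then $\nu$ large. By continuity, $w$ may be taken from our list. Its trajectory from $\bar x$ stays in $K$, by (3.1) with $\nu=0$.

This triple is eligible in all late rounds. By (3.1), (3.3) and (3.5), its promise has a positive limit along the subsequence. Thus $\Gamma_i\ge\varepsilon$ in infinitely many rounds, for some $\varepsilon>0$. Only finitely many of these rounds are successful. Each of the others discards a guess with $\eta_q\ge\varepsilon$, and there are finitely many such guesses. This contradiction and Lemma 1 complete the proof. ∎

### Proof of Proposition 2

Proposition 1 shows that (ii) implies (i). Suppose that (ii) fails, and fix a controller reading $V(x)$.

Run it on $\dot p=u$, $p(0)=0\in\mathbb R^2$, with $1+|p|^2$ in place of $V$. This defines a 1-Lipschitz path $p(t)$. Extend it by constants to negative times and, if the sampling instants accumulate, beyond their limit. We build a system that produces the same readings. Its unmeasured state will encode places that this path avoids.

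*Step 1: a hidden flow.* The square of Smale's horseshoe diffeomorphism of $S^2$ [13] has a compact invariant set on which it is conjugate to the shift on $\Omega:=(\{0,1\}^2)^{\mathbb Z}$. Embed the unit-time suspension of this diffeomorphism, a flow on a closed 3-manifold, in the unit sphere of $\mathbb R^8$. Extend its generator to a smooth compactly supported field $H$ with $z\cdot H(z)=0$ and $H(0)=0$.

Let $\Phi^t$ be the flow of $H$. Identify $\Omega$ with its image, and put $\Lambda:=\bigcup_{0\le s<1}\Phi^s\Omega$. There is $C_1\ge1$ such that, for $\omega,\omega'\in\Omega$, $s\in[0,1)$ and $R\ge1$,

$$\begin{gathered}|\Phi^t\omega-\Phi^s\omega'|\le2^{-C_1R}\ \Longrightarrow\\ \exists\, l\in\mathbb Z:\ |t-l|\le2\ \text{ and }\ \omega_{l+i}=\omega'_i\ \text{ for }|i|\le R.\end{gathered}\tag{3.6}$$

Indeed, the suspension coordinate in $\mathbb R/\mathbb Z$ is Lipschitz. So $t-s$ is within $O(2^{-C_1R})$ of an integer $l$, and $|\Phi^l\omega-\omega'|=O(2^{-C_1R})$. Distances grow at most exponentially under $\Phi$, and the four subsets of $\Omega$ with a given zeroth symbol are a positive distance apart. This gives (3.6) for large $C_1$.

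Put $E_j:=2^{j+9}C_1$, $j\ge1$. Since (ii) fails, we can choose $0<r_j\le2^{-j}$ such that

$$\gamma(5r_j)\le r_j\rho_j^{\,j+1},\qquad\text{where }\rho_j:=r_j^{E_j}.\tag{3.7}$$

*Step 2: coding.* Let $T_j$ be the power of two with $2^{j+6}\le T_j/\log_2(1/r_j)<2^{j+7}$, and put $\delta_j:=r_j^2/(100T_j)$. These choices give

$$2\rho_j\le\min\{\delta_j/4,\ 2^{-2C_1T_j}\}.\tag{3.8}$$

Consider the discs of radius $\delta_j/4$ centered at the points of $\delta_j\mathbb Z^2\cap[0,r_j/2]^2$. Their number lies between $25T_j/\delta_j$ and $(100T_j/r_j)^2\le2^{T_j/2^j}$, so each can be named by $T_j/2^j$ bits. During a time interval of length $T_j+4$, the path $p$ meets at most $1+4T_j/\delta_j$ of them, so it misses one.

We now define $\omega\in\Omega$. Let $\omega_0$ be arbitrary. For $l\neq0$, let $v(l)$ be the exponent of $2$ in $l$, and let the first bit of $\omega_l$ be $v(l)\bmod2$. Each block $\{\nu T_j,\dots,(\nu+1)T_j-1\}$, $\nu\in\mathbb Z$, has $T_j/2^j$ positions with $v(l)=j-1$. In their second bits, write the name of a disc that $p$ misses during $[\nu T_j-2,(\nu+1)T_j+2]$.

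The window $(\omega_{l+i})_{|i|\le2T_j}$ determines $l\bmod T_j$. To see this, suppose that the multiples of $2^h<T_j$ have been located in the window. They form two classes modulo $2^{h+1}$. The first bit is constant on the class of $2^h$, and nonconstant on any four consecutive members of the class of $0$. This locates the multiples of $2^{h+1}$, and induction applies.

The window therefore determines a disc missed by $p$ during $[l-2,l+2]$. Let $Z$ be the closure of $\{(p(t),\Phi^t\omega):t\ge0\}$. We claim that for all $z'\in\Lambda$ and $j\ge1$ there is $p'$ with

$$|p'|\le r_j,\qquad\operatorname{dist}((p',z'),Z)\ge2\rho_j.\tag{3.9}$$

By (3.6), all times $t$ with $|\Phi^t\omega-z'|\le2^{-2C_1T_j}$ give the same window, and hence the same missed disc. Take its center as $p'$, or take $p'=0$ if there is no such time. Then (3.8) gives (3.9).

*Step 3: the system.* Let $\chi_j$ be the mollification, at radius $\rho_j/4$, of the indicator function of $\{\operatorname{dist}(\cdot,Z)\ge\rho_j/2\}$. Its derivatives of order $l$ are $O(\rho_j^{-l})$, so $\chi:=\sum_j\rho_j^{\,j}\chi_j$ is smooth. Moreover, $0\le\chi\le1$, its zero set is $Z$, and $\chi\ge\rho_j^{\,j}$ at distance at least $\rho_j$ from $Z$. Consider

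$$\dot p=u,\qquad\dot z=H(z)-\chi(p,z)z,\qquad x=(p,z)\in\mathbb R^2\times\mathbb R^8.$$

The closed-loop trajectory from $(0,\omega)$ is $(p(t),\Phi^t\omega)$, along which $V\ge1$. It remains to show that $V$ descends at rate $\gamma$.

If $p\ne0$, or if $x\ne0$ lies outside $Z$, a constant input decreases $V$ to first order. Moves of size $5r_j$, with $j$ large, then suffice.

Now let $x=(0,z)\in Z$, so that $z\in\Lambda$. Take $p'$ from (3.9) for $z'=\Phi^{r_j}z$. Apply $p'/r_j$ and then $-p'/r_j$, each for time $r_j$. This move has size at most $5r_j$. It lowers $V$ by $1-e^{-2J}\ge J/2$, where $J:=\int\chi\,dt\le1$.

Gronwall's inequality gives $|z(r_j)-z'|\le CJ$. If $CJ\le\rho_j/2$, then, since speeds are bounded, the trajectory spends time at least $c\rho_j$ at distance at least $\rho_j$ from $Z$. Otherwise $J>\rho_j/(2C)$. In both cases $J\ge c\rho_j^{\,j+1}$, with $c>0$ independent of $j$. By (3.7), the decrease exceeds $\gamma(5r_j)$ for large $j$. ∎

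### Proof of Proposition 3

For a cube $Q\subset\mathbb R^n$ and $n<k<n+1$, let $\|h\|_k$ be the largest of the supremum norms of $h,Dh,\dots,D^nh$ on $Q$ and the $(k-n)$-Hölder seminorm of $D^nh$. The next lemma bounds the total prediction error of models that fit the past.

**Lemma 2.** *Let $J$ be a set of positive integers. For $i\in J$, let $h_i:Q\to\mathbb R^d$, $\zeta_i\in Q$ and $\mu_i\in\mathbb R^d$ satisfy $\|h_i\|_k\le1$ and $|\mu_i|\le1$. If $|\mu_j\cdot h_i(\zeta_j)|\le2^{-j}$ for all $j<i$ in $J$, then*

$$\sum_{i\in J}|\mu_i\cdot h_i(\zeta_i)|\le C(Q,k,d).$$

*Proof.* Let $s$ be a large integer and $\delta:=2^{-s}/s$. We count the indices $i>2s$ whose term exceeds $2^{-s}$.

Divide $Q$ into $O(\delta^{-n/k})$ cubes, on each of which every $h_i$ is within $\delta$ of its Taylor polynomial $P_i$ of degree $n$ about the center. On one such cube write $\mu_j\cdot P_i(\zeta_j)=a_i\cdot v_j$, where $a_i\in\mathbb R^D$ is the coefficient vector of $P_i$. Here $|a_i|,|v_j|\le C_0$, and $D,C_0$ depend only on $Q$ and $d$.

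Suppose that $\ell:=\lfloor s^2/32\rfloor$ counted indices have $\zeta_i$ in this cube, and renumber them $1,\dots,\ell$ in increasing order. Then $|a_i\cdot v_j|\le2\delta$ for $j<i$, while $|a_i\cdot v_i|\ge s\delta/2$. With $A_i:=\delta^2I+\sum_{j<i}v_jv_j^T$ we have

$$a_i^TA_ia_i\le(C_0^2+4\ell)\delta^2\le s^2\delta^2/4.$$

The Cauchy–Schwarz inequality gives $v_i^TA_i^{-1}v_i\ge1$, and hence $\det A_{i+1}\ge2\det A_i$. Therefore $2^\ell\le(1+\ell C_0^2/\delta^2)^D=2^{O(s)}$, which is impossible for large $s$.

So at most $2s+Cs^2(s2^s)^{n/k}$ terms exceed $2^{-s}$. All terms are at most $1$ and $n/k<1$, so summing over dyadic ranges gives the bound. ∎

*The routine.* Let $Q$ contain the closed 1-neighborhood of $K$, and let $L\ge1$ be a Lipschitz constant of $V$ on $Q$. For an integer $M\ge2$, an *$M$-model* is a map $\hat F(x,u)=\sum_{a=0}^mu_a\hat g_a(x)$ with $\|\hat g_a\|_{n+1/M}\le M$ for all $a$. Call $M$ *true* if $F$ is an $M$-model. All large $M$ are true.

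An $M$-model *fits* a hold of input $u$ and duration $\tau$, leading from $x$ to $x'$, if

$$|x'-x-\tau\hat F(x,u)|\le M^2(\tau\langle u\rangle)^2.\tag{3.10}$$

If $M$ is true, $F$ fits every hold that stays in $K$.

We use numbers $\xi_M>0$ with $LM\xi_M<\eta_M$, restricted further in (3.11). In round $i$, starting at $x_i$, a *candidate* consists of an undiscarded $M$, an $M$-model fitting all earlier holds, and a move of size at most $\xi_M$. The model's trajectory from $x_i$ stays in $Q$. If it ends at $\hat x$, the candidate's *promise* is $V(x_i)-V(\hat x)$, which is less than $\eta_M$.

As long as some true $M$ is undiscarded, Assumption A makes the supremum of the promises positive. Select a candidate whose promise $\Gamma_i$ is at least half this supremum. Apply its move, divided into holds of size at most $2^{-i}$, with alarm level $V(x_i)+\eta_M$. The *shortfall* is

$$e_i:=\max\{0,\ V(x_{i+1})-V(x_i)+\Gamma_i\}\le2\eta_M.$$

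Discard $M$ once the shortfalls of its rounds total more than $\eta_M$.

It follows that $\sum e_i\le3\eta/8$. Hence all alarm levels are below $\lambda$, the trajectory stays in $K$, and $\sum\Gamma_i<\infty$.

*A true $M$ is never discarded.* Let $J$ be the set of its rounds, with selected models $\hat F_i$. No alarm sounds in them, because $LM\xi_M<\eta_M$. Let $d_i$ be the largest value of $|F(x,u)-\hat F_i(x,u)|/\langle u\rangle$ over the holds of round $i$, where $x$ is the starting point of the hold and $u$ its input.

Let $h_i$ be the tuple of differences between the vector fields of $F$ and those of $\hat F_i$. Then $d_i=\mu_i\cdot h_i(\zeta_i)$, where $\zeta_i$ starts a maximizing hold and $\mu_i=(u_a\theta/\langle u\rangle)_{a=0}^m$ for a unit vector $\theta$.

For $j<i$ in $J$, both $F$ and $\hat F_i$ fit the maximizing hold of round $j$. By (3.10), $|\mu_j\cdot h_i(\zeta_j)|\le2M^22^{-j}$. Lemma 2, applied to $h_i/(2M^2(m+1))$, gives $\sum_{i\in J}d_i\le C_M$, where $C_M$ depends only on $Q$, $M$ and $m$.

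Along the actual trajectory in round $i$ we have $|F-\hat F_i|\le\langle u\rangle(d_i+2M^22^{-i})$. Since $M\xi_M<1$, Gronwall's inequality gives

$$e_i\le L|x_{i+1}-\hat x|\le3L\xi_M(d_i+2M^22^{-i}).$$

The claim follows if we choose $\xi_M$, as we may without knowing the system, so that

$$3L\xi_M(C_M+2M^2)\le\eta_M.\tag{3.11}$$

*Termination.* If the routine never stops, $(x_i)$ has a limit point $\bar x\ne0$. Fix a true $M$ and a move of size at most $\xi_M$ that decreases $V$ from $\bar x$. It decreases $V$ by a fixed $\varepsilon>0$ from all nearby states. Together with the model $F$, it is a candidate in every round. Thus $\Gamma_i\ge\varepsilon/2$ infinitely often, which is a contradiction. Lemma 1 completes the proof. ∎

### Proof of Proposition 4

*Step 1: the class.* We may assume $n-1<k<n$. Put $d:=n-1$ and choose $k<\kappa<\beta<n$, so that $\beta>3$. Choose an integer $A\ge2$ with

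$$\kappa<\beta(1-1/A),\qquad\beta-1<d(1-1/A).\tag{3.12}$$

Below, $c,C>0$ are constants independent of $j$. Set

$$r_j:=2^{-j},\qquad\delta_j:=r_j^A,\qquad G:=\{0\}\cup\bigcup_{j\ge1}\big(\delta_j\mathbb Z\cap[r_j,2r_j]\big).$$

Write $x=(p,z)\in\mathbb R^d\times\mathbb R$. Consider the pairs $(v,P)$ in which $v\in\mathbb R^d$, $|v|\le1$, and $P$ is one of the polynomials

$$P(p)\equiv|v|^\beta\qquad\text{or}\qquad P(p)=(p_i-a)^2,\quad1\le i\le d,\ a\in G.\tag{3.13}$$

Let $U$ be their convex hull, and identify its linear span with $\mathbb R^m$. It is compact and contains $0$.

Put $\phi(p):=\frac18\big(|p|^2/(1+|p|^2)\big)^{A\beta/2}$. Let $\psi$ be smooth, with $\psi=0$ on $[1,\infty)$ and $z\psi(z)>0$ for $0\ne z<1$. We take $V:=|p|^2+\sqrt{1+z^2}-1$ and consider the systems

$$\dot p=v,\qquad\dot z=\phi(p)+P(p)-\psi(z)-\chi(p,z).\tag{3.14}$$

They are affine in $u=(v,P)$.

Fix a controller and run it on (3.14) with $\chi=0$, from $(0,1)$. Along this *reference trajectory*, $z$ is nondecreasing. We construct $\chi\in C^k$, vanishing on this trajectory, such that Assumption A holds. The closed loop is then unchanged and does not converge to the origin.

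*Step 2: unvisited cubes.* The grid $\delta_j\mathbb Z^d$ divides $[r_j,2r_j]^d$ into $\delta_j^{-d(1-1/A)}$ cells. In each cell, call the concentric closed cubes of sides $\delta_j/2$ and $\delta_j/4$ the *outer* and *inner* cubes. In an outer cube,

$$\phi(p)+P(p)\ge c\,\delta_j^{\beta-1}|v|\qquad\forall(v,P)\in U.\tag{3.15}$$

For the first type in (3.13), use $\phi\ge c\delta_j^\beta$ when $|v|\le\delta_j$, and $P\ge\delta_j^{\beta-1}|v|$ otherwise. For the second type, $P\ge\delta_j^2/16$ and $\beta>3$. The inequality passes to convex combinations.

Going from one inner cube to another requires traveling at least $\delta_j/8$ within an outer cube. By (3.15), this raises $z$ by at least $c\delta_j^\beta$ on the reference trajectory. Hence, while $z\in[(l-3)\delta_j,(l+3)\delta_j]$, that trajectory visits at most $1+C\delta_j^{1-\beta}$ inner cubes.

By (3.12), for all $j\ge j_0$ and all integers $l\ge1/\delta_j$, some inner cube is not visited during this period. Call its center $p_{j,l}$. We also take $j_0$ so large that $3\delta_{j_0}<1$.

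Let $\theta\ge0$ be smooth, supported in $[-\frac18,\frac18]^d\times[-3,3]$, and equal to $1$ on $\{0\}\times[-2,2]$. Define

$$\chi(p,z):=\sum_{j\ge j_0}\ \sum_{l\ge1/\delta_j}\delta_j^\kappa\,\theta\Big(\frac{p-p_{j,l}}{\delta_j},\frac z{\delta_j}-l\Big).$$

For fixed $j$ the supports have bounded overlap, so the inner sum has $C^k$ norm $O(\delta_j^{\kappa-k})$. Thus $\chi\in C^k$. It vanishes on the reference trajectory, for $z\le0$, and for $p=0$.

*Step 3: Assumption A.* If $p\ne0$, take $s:=\frac12\min\{|p|,1\}$, $v=-sp/|p|$ and $P\equiv s^\beta$. Then

$$\dot V\le-2s|p|+\phi+s^\beta\le-4s^2+\tfrac12s^2+s^2<0.$$

If $p=0$ and $0\ne z<1$, the input $0$ gives $\dot V<0$.

It remains to treat $(0,z_0)$ with $z_0\ge1$. For large $j$, put $l:=\lfloor z_0/\delta_j\rfloor$ and use the following move.

1. Go at unit speed to a vertex of the cell centered at $p_{j,l}$, changing one coordinate at a time. On each segment another coordinate stays fixed in $G$, so $P$ can be chosen to vanish there.
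2. Go straight to $p_{j,l}$ in time $r_j$, with $P\equiv|v|^\beta$.
3. Hold $u=0$ for time $r_j$.
4. Retrace the path to $p=0$ in the same way.

The move has size $O(r_j)$, so $z$ stays positive. By (3.12), for large $j$,

$$E:=\int(\phi+P)\,dt\le Cr_j(\delta_j/r_j)^\beta<r_j\delta_j^\kappa<\delta_j.$$

Thus $z\le z_0+E\le(l+2)\delta_j$ throughout. If $z\ge(l-2)\delta_j$ during all of part 3, then $\int\chi\,dt\ge r_j\delta_j^\kappa>E$. Otherwise $z$ falls more than $2\delta_j$ below $z_0$, and afterwards rises by at most $E$. In both cases the move ends with $p=0$ and $0<z<z_0$, so it decreases $V$. ∎

### Proof of Corollary 1

If $gV\ne0$ or $fV<0$ at $x$, a constant input gives (2.1) with exponent $2$. In the remaining cases we use the following fact from the proof of [18, Proposition 3], given in full in [19]. There are constants $\rho>0$ and $v\in\mathbb R$ such that, if $w_t$ equals $-\rho v$ for time $t$ and then $v$ for time $\rho t$, the function $t\mapsto V(x\cdot w_t)$ has vanishing derivatives of orders $1,\dots,N$ at $0$ and a negative derivative of order $N+1$.

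Since $\|w_t\|$ is proportional to $t$, (2.1) holds with exponent $N+2$ for small $t$. Proposition 1(a) applies. ∎

### Proof of Corollary 2

If $x_3\ne0$, then $gV\ne0$. If $x_3=0$, apply $\pm1$ and then $\mp1$, each for time $t$. The coordinate $x_3$ returns to $0$, and the change in $V$ is

$$\begin{aligned}&\pm b(x)x_2^Lt^2+O(t^3)&&\text{if }x_2\ne0,\\ &\pm\tfrac{2}{L+1}a(x)x_1t^{L+1}+O(t^{L+2})&&\text{if }x_2=0.\end{aligned}$$

For $x\ne0$, one choice of sign makes the leading term negative. Assumption B holds, and Proposition 1(a) applies. ∎
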